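\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\independent}{\perp\!\!\!\perp}

\title{On the Incompleteness of do-calculus:\\ A Proof by One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

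\begin{document}
\maketitle

\begin{abstract}
We revisit \textit{Universal Identifiability} (uID), the problem of deciding whether a causal effect is determined by a given list of observational and interventional distributions. Kivva, Novik and Kiyavash recently proved that $do$-calculus is \textit{not complete} for this problem. They exhibited an identifiable probability that no rational function of the inputs computes in all positive models. We give a simpler proof of their result. Along a family of models with two parameters, we differentiate a hypothetical identification formula once and find that a quadratic polynomial would have to equal a cubic. The argument excludes every formula that is \textbf{differentiable} at the uniform inputs, rational or not.
\end{abstract}

\section{Introduction}

A causal effect is identifiable when the causal graph and the available distributions leave only one possible value for it. The usual way to certify this is to derive a formula for the effect with the $do$-calculus of \citet{pearl1995}. It is natural to ask whether every identifiable effect has such a derivation.

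When the input is the joint distribution of all observed variables, the answer is yes \citep{shpitser2006,huang2006}. It remains yes for collections of experiments, each of which records all the observed variables that it does not manipulate \citep{lee2019,kivva2022,kivva2023}. For inputs that cover only some of the variables, \citet{tikka2021} developed a sound search over the rules. \citet{kivva2026} then showed that in this setting the answer is no. Their main result has three parts: a certain probability is identifiable from three pairwise marginals (their Theorem~2), it is not a rational function of these marginals that is defined in all positive binary models (their Theorem~3), and hence $do$-calculus is incomplete (their Corollary~1). \citet{tikka2026} has since used this result to show the limits of validating formulas through their derivations. We know of no proof other than the original one.

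The difficulty lies in the second part. The original argument computes the joint distribution of a three-parameter family of models, changes coordinates, and finds an open set on which this change can be inverted. It then clears denominators and extends the resulting polynomial identity to all of $\mathbb{R}^3$, including points that correspond to no model. Finally, it restricts the identity to a plane, where a second use of the identity principle for multivariate polynomials forces the denominator to vanish.

In this work, we read the marginals directly off the structural equations and replace all the later steps by \textbf{one derivative}. This also strengthens the conclusion from rational functions to differentiable ones. The instance, the use of binary symmetric noise, the identifiability argument and the passage from derivations to formulas are due to \citet{kivva2026}, and we prove everything that we need from them. Our contribution is the impossibility argument in Theorem~\ref{th:no-formula}. It applies a textbook test from calculus: the directional derivatives of a differentiable function are linear in the direction.

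\section{Preliminaries}

\subsection{Notation}

We work in the setting of \citet{kivva2026}. Random variables are discrete and are written in upper case, their values in lower case, and sets in bold. A causal graph $\G$ is a directed acyclic graph on a set $\V$ of variables, of which those in $\N$ are observed. In a structural causal model (SCM) $\M$ with graph $\G$, each $V\in\V$ is a function of its parents and of a noise $\epsilon_V$, and the noises are independent. Thus $P^{\M}(\V)=\prod_{V\in\V}P^{\M}(V|\mathit{Pa}(V))$. The intervention $do(\x)$ replaces the equations for $\X$ by the constants $\x$. Deleting from $\G$ the edges that enter $\X$ and the edges that leave $\Z$ gives the graph $\G_{\overline{\X},\underline{\Z}}$, and $\independent$ stands for d-separation. We write $\mathbb{M}(\G)$ for the class of \textit{positive} SCMs with graph $\G$, those in which every value of $\N$ has positive probability.

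\subsection{Universal identifiability problem}

\begin{definition}[uID]
A \textbf{query} $\Q$ consists of a causal graph $\G$ and finitely many inputs $P(\mathbf{A}_i|do(\mathbf{B}_i))$, with $\mathbf{A}_i,\mathbf{B}_i\subseteq\N$ disjoint. An effect $P(\y|do(\x))$ is \textbf{uID} from $\Q$ if any two models in $\mathbb{M}(\G)$ that agree on all the inputs also agree on the effect.
\end{definition}

\subsection{Formal definition of completeness}

The \textbf{$do$-inference rules} are the following identities, for disjoint $\X,\Y,\Z,\W\subseteq\V$. The first three form the $do$-calculus:
\begin{align*}
\textbf{DR1.}\quad & P(\y|do(\x),\z,\w)=P(\y|do(\x),\w)
 &&\text{if } \Y\independent\Z\,|\,\X,\W \text{ in } \G_{\overline{\X}},\\
\textbf{DR2.}\quad & P(\y|do(\x,\z),\w)=P(\y|do(\x),\z,\w)
 &&\text{if } \Y\independent\Z\,|\,\X,\W \text{ in } \G_{\overline{\X},\underline{\Z}},\\
\textbf{DR3.}\quad & P(\y|do(\x,\z),\w)=P(\y|do(\x),\w)
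 &&\text{if } \Y\independent\Z\,|\,\X,\W \text{ in } \G_{\overline{\X\cup\Z(\W)}}.
\end{align*}
Here $\Z(\W)$ consists of the vertices of $\Z$ with no directed path to $\W$ in $\G_{\overline{\X}}$. The other four are rules of elementary probability:
\begin{align*}
\textbf{PR1.}\quad & P(\y|do(\x),\w)=1-\textstyle\sum_{\y'\neq\y}P(\y'|do(\x),\w),\\
\textbf{PR2.}\quad & P(\y|do(\x),\w)=\textstyle\sum_{\z}P(\y,\z|do(\x),\w),\\
\textbf{PR3.}\quad & P(\y,\z|do(\x),\w)=P(\y|do(\x),\z,\w)\,P(\z|do(\x),\w),\\
\textbf{PR4.}\quad & P(\y|do(\x),\z,\w)=P(\y,\z|do(\x),\w)\,/\,P(\z|do(\x),\w).
\end{align*}

\begin{definition}[Completeness, \citealp{kivva2026}]
An effect is \textbf{$do$-identifiable} from $\Q$ if finitely many applications of these rules and of arithmetic rearrangements (such as associativity, distributivity and factoring) rewrite it in terms of the inputs alone. The derivation is symbolic, so the same one must serve for all models. $Do$-calculus is \textbf{complete} for uID if every effect that is uID from a query is $do$-identifiable from it.
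\end{definition}

The only result on $do$-calculus that we use is its soundness \citep{pearl1995}: in a model with graph $\G$ in which every value of $\V$ has positive probability, the rules above are true equalities. In such a model all the probabilities that occur in the rules are positive.

\section{Main Result: \texorpdfstring{$do$}{do}-calculus is incomplete for uID}

We use the instance of \citet{kivva2026} and keep their name for it.

\medskip
\noindent$\mathbf{Prob_{uID}}$\textbf{.} The query $\Q$ consists of the graph $\G$ in Figure~\ref{fig:graph} and the inputs $P(X,Z)$, $P(X,T)$ and $P(Z,W)$. The target is $P(w,t)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,inner sep=1pt,minimum size=0.7cm}]
\node[v] (W) at (-4,0) {$W$};
\node[v] (X) at (-2,0) {$X$};
\node[v,dashed] (U) at (0,0) {$U$};
\node[v] (Z) at (2,0) {$Z$};
\node[v] (T) at (4,0) {$T$};
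\draw[-latex] (X) -- node[above]{$a$} (W);
\draw[-latex,dashed] (U) -- node[above]{$a$} (X);
\draw[-latex,dashed] (U) -- node[above]{$c$} (Z);
\draw[-latex] (Z) -- node[above]{$a$} (T);
\end{tikzpicture}
\caption{The graph $\G$, in which only $U$ is latent. In the model $\M_{a,c}$ of Section~\ref{sec:incomplete}, the correlation of two variables is the product of the labels between them.}
\label{fig:graph}
\end{figure}

\subsection{Identifiability of \texorpdfstring{$\mathbf{Prob_{uID}}$}{Prob\_uID}}

\begin{theorem}\label{th:identifiable}
The target $P(w,t)$ of $\mathbf{Prob_{uID}}$ is uID from $\Q$.
\end{theorem}

\begin{proof}
Summing out $U$ gives $P(w,x,z,t)=P(w|x)P(x,z)P(t|z)$. View the three factors as nonnegative matrices $L$, $C$, $R$, indexed by $(w,x)$, $(x,z)$, $(z,t)$. Then
\begin{equation}\label{eq:matrices}
P(X,Z)=C,\qquad P(W,Z)=LC,\qquad P(X,T)=CR,\qquad P(W,T)=LCR.
\end{equation}
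Two models with the same inputs share $C$ and satisfy $L_1C=L_2C$ and $CR_1=CR_2$. Hence $L_1CR_1=L_2CR_1=L_2CR_2$.
\end{proof}

This is the argument of \citet{kivva2026}, written for all $(w,t)$ at once.

\subsection{\texorpdfstring{$Do$}{Do}-calculus is incomplete}
\label{sec:incomplete}

Let $X,Z,W,T$ take values in $\{-1,1\}$. Write $\p^{\M}\in\mathbb{R}^{12}$ for the list of entries of the three inputs in a model $\M$, and let $\p_0=(\frac14,\dots,\frac14)$.

\begin{theorem}\label{th:no-formula}
Let $w,t\in\{-1,1\}$. No function $\F$ that is differentiable at $\p_0$ satisfies
\begin{equation}\label{eq:formula}
\F(\p^{\M})=P^{\M}(w,t)
\end{equation}
for all $\M\in\mathbb{M}(\G)$. In particular, no rational function is defined at $\p^{\M}$ and satisfies \eqref{eq:formula} for all $\M\in\mathbb{M}(\G)$.
\end{theorem}

\begin{proof}
For $a,c\in(-1,1)$, let $U,\epsilon_X,\epsilon_Z,\epsilon_W,\epsilon_T$ be independent random signs with respective means $0,a,c,a,a$. Define the model $\M_{a,c}$ by
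\[
X=U\epsilon_X,\qquad Z=U\epsilon_Z,\qquad W=X\epsilon_W,\qquad T=Z\epsilon_T.
\]
All $32$ values of $(U,X,Z,W,T)$ have positive probability, so $\M_{a,c}\in\mathbb{M}(\G)$. These five variables are signs of mean zero, so any two of them have the law $P(v,v')=\frac14(1+\mathbb{E}[VV']\,vv')$. The product $VV'$ equals the product of the noises on the path from $V$ to $V'$; for example, $XT=\epsilon_X\epsilon_Z\epsilon_T$. Therefore
\[
P(x,z)=\frac{1+ca\,xz}{4},\quad
P(x,t)=\frac{1+ca^2xt}{4},\quad
P(z,w)=\frac{1+ca^2zw}{4},\quad
P(w,t)=\frac{1+ca^3wt}{4}.
\]
So there are fixed vectors $\q_1,\q_2\in\mathbb{R}^{12}$ such that, for $\M=\M_{a,c}$, equation \eqref{eq:formula} reads
\begin{equation}\label{eq:line}
\F\bigl(\p_0+c\,(a\q_1+a^2\q_2)\bigr)=\frac{1+ca^3wt}{4}.
\end{equation}
Differentiate with respect to $c$ at $c=0$:
\[
\bigl(\nabla\F(\p_0)\cdot\q_1\bigr)\,a+\bigl(\nabla\F(\p_0)\cdot\q_2\bigr)\,a^2=\frac{wt}{4}\,a^3
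\qquad\text{for all } a\in(-1,1).
\]
This is impossible, because $wt\neq0$ and a cubic equation has at most three roots.

The last claim follows because $\p_0=\p^{\M_{0,0}}$ and a rational function is differentiable wherever it is defined.
\end{proof}

\begin{corollary}\label{cor:incomplete}
The target of $\mathbf{Prob_{uID}}$ is uID but not $do$-identifiable. Thus $do$-calculus is incomplete for uID.
\end{corollary}

\begin{proof}
The target is uID by Theorem~\ref{th:identifiable}. Suppose that it has a derivation. For binary variables, the last expression of the derivation is a formula $\F$ built from constants and the twelve input entries by finitely many arithmetic operations. Evaluate the derivation in $\M_{a,c}$, where every value of $\V$ has positive probability. By soundness each step preserves the value of the expression, and no step creates a zero divisor, since the rules divide only by probabilities. Hence $\F$ is defined and satisfies \eqref{eq:formula} in every $\M_{a,c}$. In particular it is defined, and so differentiable, at $\p_0$. The proof of Theorem~\ref{th:no-formula}, which uses only the models $\M_{a,c}$, shows that there is no such $\F$.
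\end{proof}

This completes the proof of the main result. The obstruction is geometric. At $c=0$ the inputs do not depend on $a$, so the lines in \eqref{eq:line} all pass through $\p_0$. The slope of the target along these lines is not a linear function of their direction, so the graph of the target has no tangent plane there. Consequently, completeness cannot be restored by allowing further smooth operations in formulas, such as logarithms and radicals of positive quantities or inverses of nonsingular matrices.

\medskip
\noindent\textbf{Remark.} For rational functions, one coefficient can take the place of the derivative. Put $c=a^2$ in \eqref{eq:line}, so that the input vector is $\p=\p_0+a^3\q_1+a^4\q_2$. If $\F=F_1/F_2$ with polynomials $F_1,F_2$, then $4F_1(\p)=(1+wt\,a^5)F_2(\p)$ as polynomials in $a$. Since $5$ is not a sum of threes and fours, neither $F_1(\p)$ nor $F_2(\p)$ has a term in $a^5$. Comparing the coefficients of $a^5$ gives $F_2(\p_0)=0$.

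\medskip
The same derivative locates all the points of non-differentiability, for any finite alphabets. The following statement is not needed for the main result, and we prove it in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:rank}
Let $X,Z,W,T$ have finite alphabets with at least two elements each, and let $\p^{\M}$ again list the entries of the inputs. Fix $(w,t)$ and $\M_*\in\mathbb{M}(\G)$. There is a function that satisfies \eqref{eq:formula} on $\mathbb{M}(\G)$ and is differentiable at $\p^{\M_*}$ if and only if the matrix $P^{\M_*}(X,Z)$ has full row rank or full column rank.
\end{proposition}

\section{Conclusion}

We reproved the incompleteness theorem of \citet{kivva2026} on their own instance. Associativity of the matrix product makes the target identifiable, and one derivative shows that it is not a differentiable function of the inputs. Since $do$-inference produces only differentiable formulas, it cannot reach this target. Any complete method for uID must therefore be able to return functions that fail to be differentiable at the inputs of some positive models.

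\appendix
\section{Appendix}
\subsection{Proofs of Section~\ref{sec:incomplete}}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $L_*,C_*,R_*$ be the matrices of $\M_*$ in \eqref{eq:matrices}. Their entries are positive.

If $C_*$ has full row rank, then for all $C$ near $C_*$ we have
\[
LCR=(LC)\,C^{\top}(CC^{\top})^{-1}\,(CR).
\]
If it has full column rank, the same holds with the middle factor $C^{\top}(CC^{\top})^{-1}$ replaced by $(C^{\top}C)^{-1}C^{\top}$. In either case the $(w,t)$ entry defines a differentiable $\F$ near $\p^{\M_*}$, and Theorem~\ref{th:identifiable} lets us extend $\F$ to the remaining inputs.

Otherwise, there are unit vectors $\xi,\eta$ with $\xi^{\top}C_*=0$ and $C_*\eta=0$. Put $E=\xi\eta^{\top}-\sigma C_*$, where $\sigma$ is the sum of the entries of $\xi\eta^{\top}$. The entries of $E$ sum to zero, and $\xi^{\top}E\eta=1$. Choose vectors $g$ and $h$, indexed by the values of $W$ and $T$, each with sum zero and with $g_w=h_t=1$. For small $a$ and $c$, the matrices
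\[
L=L_*+a\,g\xi^{\top},\qquad C=C_*+cE,\qquad R=R_*+a\,\eta h^{\top}
\]
are positive and correctly normalized. They come from a model in $\mathbb{M}(\G)$: let $U$ be a pair with law $C$, let $X$ and $Z$ be its coordinates, and generate $W$ and $T$ by $L$ and $R$. Since $LC_*=L_*C_*$ and $C_*R=C_*R_*$, the inputs and the target are
\[
(C,\,CR,\,LC)=(C_*,\,C_*R_*,\,L_*C_*)+c\,(E,\,ER,\,LE),\qquad LCR=L_*C_*R_*+c\,LER.
\]
Suppose that $\F$ satisfies \eqref{eq:formula} and is differentiable at $\p^{\M_*}$, and differentiate \eqref{eq:formula} with respect to $c$ at $c=0$. The left side becomes a fixed linear function of $(E,ER,LE)$, which is affine in $a$. The right side becomes $(LER)_{wt}$, a polynomial in $a$ whose quadratic coefficient is $g_w\,(\xi^{\top}E\eta)\,h_t=1$. The two cannot agree on an interval.
\end{proof}

\end{document}
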